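# One concave direction makes descent hard in Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Order-Value Optimization (OVO) one minimizes $F(x)$, the $p$-th smallest of $m$ losses. The quasi-Newton method of Andreani, Martínez, Salvatierra and Yano looks for an $\varepsilon$-stationary point that is no worse than the initial one. We show that this task is PLS-complete, with $\varepsilon$ given in binary, when the feasible set is a polytope and the losses are affine apart from a common concave quadratic term in a single variable. We also construct instances of this kind, with $O(\nu)$ variables and losses and $\varepsilon=2^{-O(\nu)}$, on which the method with step bound at most $1/3$ needs $2^\nu-1$ iterations, whatever matrices it uses.

Both the concave term and the ordering are needed for hardness. For convex losses, at most $p(m-p+1)$ convex minimax subproblems yield an exactly stationary point that is no worse than the initial one. With the concave term and $\varepsilon>0$, the task is polynomial if $p$ or $m-p$ is bounded.

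**Key words:** Order-value optimization, Value-at-Risk, lower bounds, PLS-completeness.

## 1 The descent problem

Let $f_1,\dots,f_m$ be continuously differentiable losses on a compact convex set $\Omega\subset\mathbb R^n$, and let $F(x)$ be the $p$-th smallest of the numbers $f_i(x)$. If the indices are equally likely scenarios, $F$ is the Value-at-Risk (VaR) at level $p/m$. The OVO problem is to minimize $F$ on $\Omega$.

For $\varepsilon\ge0$, the *active* indices at $x$ are those of $I_\varepsilon(x)=\{i : |f_i(x)-F(x)|\le\varepsilon\}$. Put

$$\mu_\varepsilon(x)=\max_{y\in\Omega}\ \min_{i\in I_\varepsilon(x)}\nabla f_i(x)^T(x-y).$$

This quantity is nonnegative and nonincreasing in $\varepsilon$. It vanishes exactly at the $\varepsilon$-stationary points of [2, 3]. We study the following task.

**Descent problem.** Given $x_0\in\Omega$ and $\varepsilon\ge0$, find $x\in\Omega$ such that

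$$F(x)\le F(x_0),\qquad \mu_\varepsilon(x)\le\varepsilon. \tag{1}$$

In [2] a Cauchy-type method for OVO was proposed. In [3] it was extended to a quasi-Newton method, whose limit points satisfy (1) and which converges superlinearly under local assumptions. The first inequality in (1) matters in practice: the implementation in [3] starts from the best of 1000 sampled points, an effort that only pays if the result is at least as good. In [1] a regularized method was given, with complexity bounds that are polynomial in the inverses of the tolerances.

We ask whether better matrices, or a different method, could give a global bound that is polynomial in $\log(1/\varepsilon)$ and the size of the data. The answer can be located within a very small class.

**Assumption Q.** *The set $\Omega$ is a polytope given by rational linear constraints, and*

$$f_i(x)=A_i(x)+\gamma\,[x]_1^2,\qquad i=1,\dots,m,$$

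*where the $A_i$ are affine. All data, including $x_0$ and $\varepsilon$, are rational and written in binary.*

Thus $F$ is the VaR of affine losses plus a deterministic term in one variable. Under this assumption we prove:

1. For $\gamma=-1$ the descent problem is complete for the local search class PLS of [7], at every fixed rational level $p/m\in(0,1)$. So it has no polynomial algorithm unless all PLS problems have one.
2. There are instances with $\gamma<0$ on which every descent method that takes short steps, or moves along segments of the level set, needs exponentially many iterations. This statement is unconditional.
3. For $\gamma\ge0$ the descent problem is solvable in polynomial time, for all $p$ and even for $\varepsilon=0$. For $\gamma<0$ and $\varepsilon>0$ it is polynomial if $p$ or $m-p$ is bounded.

In the first two results $\varepsilon$ is exponentially small, as the bounds of [1] lead one to expect.

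Global optimization with VaR is NP-hard [5], but this does not settle the cost of stationarity. Computing KKT points of quadratic programs is CLS-complete [6], even with two negative eigenvalues [17]. Those results concern $m=1$. Our lower bound holds in a class where $m=1$ and the minimax case $p=m$ are easy, so it measures a difficulty caused by the ordering.

On the convex side, Pang and Leyffer [14] improve a given portfolio through a finite sequence of linear programs, without a polynomial bound. Matoušek [11] enumerates the optimal bases with few violated constraints, at a cost exponential in the dimension. We know of no earlier polynomial bound for (1) with affine losses when $n$ and $p$ are unrestricted.

Section 2 contains the construction, and Section 3 locates its stationary points. The lower bounds are deduced in Section 4. The tractable cases are treated in Section 5, and Section 6 lists open problems.

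**Notation.** $\|\cdot\|$ is the maximum norm, $[x]_1$ is the first component of $x$, and $\mathcal L=\{x\in\Omega: F(x)\le F(x_0)\}$.

## 2 Main construction

We start from a Boolean circuit with AND and NOT gates that decides membership in a set $V\subset\{0,1\}^\nu$ and computes a map $T:\{0,1\}^\nu\to\{0,1\}^\nu$. We assume that, for $s\in V$, the string $T(s)$ belongs to $V$ and is lexicographically at most $s$. Given $s_0\in V$, we seek a fixed point of $T$ in $V$. We may suppose $T(s_0)\ne s_0$.

This problem is PLS-hard. Indeed, let $V$ consist of the feasible solutions of a PLS minimization problem, each preceded by its cost in binary, and let $T$ move to a better neighbor if there is one.

### 2.1 Two auxiliary polytopes

The first polytope lets a single concave square detect Boolean vectors. This idea is due to Pardalos and Vavasis [15] and Matsui [12].

Consider vectors $u\in[0,1]^d$ whose coordinates are the inputs $u_1,\dots,u_\nu$, the gates of the circuit, and the quantities

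$$\tau_\nu=0,\qquad \tau_{j-1}=\tfrac14(3u_j+\tau_j),\qquad \pi_j=u_j\tau_j\qquad(1\le j\le\nu).$$

For $s\in\{0,1\}^\nu$, let $[s]$ be the vector obtained by exact evaluation on input $s$. Write $T_j(u)$ for the coordinate that holds the $j$-th output bit of $T$.

The polytope $P\subset[0,1]^d$ is defined by three rules:

- The linear equations for the $\tau_j$ and the NOT gates are kept.
- Each product $g=g'g''$ (an AND gate or a $\pi_j$) is replaced by the McCormick inequalities [13]: $g\le g'$, $g\le g''$, $g\ge g'+g''-1$.
- The gate that decides $V$ is set to 1.

Hence $[s]\in P$ if and only if $s\in V$. Fix

$$\Gamma=64^d,\qquad H=\Gamma^8,\qquad \kappa=\Gamma^{13},\qquad \varepsilon=\kappa^{-3},$$

and define the linear functions

$$R(u)=3H\sum_{j=1}^\nu4^{-j}u_j,\qquad Q(u)=H^2\sum_{j=1}^\nu16^{-j}(9u_j+6\pi_j).$$

On $P$ we have $R=H\tau_0\in[0,H]$. We abbreviate $R([s])$ to $R(s)$. Note that $|R(u)-R(s)|\le H\max_{j\le\nu}|u_j-s_j|$. Looking at the first differing bit, we also get

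$$R(s)-R(s')\ge2H4^{-\nu}\quad\text{if } s' \text{ is lexicographically smaller than } s. \tag{2}$$

The first lemma says that $Q-R^2$ controls the distance to the exact evaluations.

**Lemma 2.1.** *Let $u\in P$, $s\in\{0,1\}^\nu$ and $\xi=\max_{j\le\nu}|u_j-s_j|$. Then:*

*(a) $\|u-[s]\|\le\Gamma\xi$. If $\|u-[s]\|<1$, then $s\in V$.*

*(b) $Q([s])=R(s)^2$. If $\xi\le1/2$, then $Q(u)-R(u)^2\ge\Gamma\kappa\|u-[s]\|$. In particular, $Q\ge R^2$ on $P$.*

*(c) $Q(u)-R(u)^2+(R(u)-R(s))^2\ge\Gamma\kappa\|u-[s]\|$.*

*Proof.* (a) In each product, the first factor has exact value 0 or 1. In the first case use $0\le g\le g'$, and in the second use $g''-(1-g')\le g\le g''$. It follows that the error of any computed coordinate is at most the sum of the errors of two earlier ones. So $\|u-[s]\|\le2^d\xi$. The second claim follows by looking at the gate that decides $V$.

(b) Squaring the recursion gives $\tau_0^2=\sum_j16^{-j}(9u_j^2+6u_j\tau_j)$. Therefore

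$$Q(u)-R(u)^2=H^2\sum_j16^{-j}\big[9u_j(1-u_j)-6(u_j\tau_j-\pi_j)\big].$$

The same identity holds at $[s]$, where the right-hand side vanishes. On $P$,

$$u_j\tau_j-\pi_j\le\min\{u_j\tau_j,(1-u_j)(1-\tau_j)\}\le u_j(1-u_j).$$

So, with $e=\max_{j\le\nu}\min\{u_j,1-u_j\}$,

$$Q(u)-R(u)^2\ge H^216^{-\nu}e. \tag{3}$$

If $\xi\le1/2$ then $e=\xi$, and the claim follows from (a) and $H^2/\Gamma^2=\Gamma\kappa$.

(c) By (b), we may suppose $\xi>1/2$. If $e\ge4^{-\nu}$, then (3) bounds the left-hand side below by $H^2/\Gamma$. Otherwise the inputs of $u$ are within $4^{-\nu}$ of a string different from $s$. Then (2) gives $|R(u)-R(s)|\ge H4^{-\nu}$, and the same bound holds. Since $\|u-[s]\|\le1$, this suffices. $\square$

The second polytope approximates a parabola, using the tent-map expansion of the square found in [16]. Let $h=\log_2H=48d$ and

$$W=\{(w_0,\dots,w_h)\in[0,1]^{h+1}: w_j\le2w_{j-1},\ w_j\le2-2w_{j-1},\ 1\le j\le h\},$$

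$$R'(w)=Hw_0,\qquad Q'(w)=H^2\Big(w_0-\sum_{j=1}^h4^{-j}w_j\Big).$$

**Lemma 2.2.** *We have $Q'\ge(R')^2$ on $W$. For each integer $k\in[0,H]$ there is $w\in W$ with $R'(w)=k$ and $Q'(w)=k^2$.*

*Proof.* Let $\psi(t)=t-t^2$ and $\hat t=\min\{2t,2-2t\}$. Then $4\psi(t)=\hat t+\psi(\hat t)$. Since $t+\psi(t)$ increases on $[0,1]$, we get $4\psi(w_{j-1})\ge w_j+\psi(w_j)$ on $W$. Hence

$$\psi(w_0)\ge\sum_{j=1}^h4^{-j}w_j+4^{-h}\psi(w_h),$$

which gives the inequality. If $w_0=k/H$ and $w_j=\hat w_{j-1}$, equality holds throughout and $w_h\in\{0,1\}$. $\square$

### 2.2 The feasible set

We use three polytopes, each carrying two affine functions $r$ and $q$.

| Polytope | $r$ | $q$ |
|---|---|---|
| $\Omega_a=\{(u,v)\in P\times P: v_j=T_j(u)\ (j\le\nu),\ R(v)\le R(u)-10\}$ | $R(u)-10$ | $Q(u)-20R(u)+100$ |
| $\Omega_b=\{(u,v)\in P\times P: v=u\}$ | $R(u)$ | $Q(u)$ |
| $\Omega_c=\{(w,v)\in W\times P: R(v)\le R'(w)\}$ | $R'(w)$ | $Q'(w)$ |

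For $s\in V$, the point $b_s=([s],[s])$ lies in $\Omega_b$. If also $T(s)\ne s$, then $a_s=([s],[T(s)])$ lies in $\Omega_a$, by (2).

Let $\Omega$ be the join of the three polytopes. It consists of the vectors $(\theta_k,\theta_kx^k)_{k=a,b,c}$ with $x^k\in\Omega_k$, $\theta_k\ge0$ and $\theta_a+\theta_b+\theta_c=1$. Homogenizing the constraints of each $\Omega_k$ gives a linear description of $\Omega$, as in [4]. We identify $\Omega_k$ with the face $\theta_k=1$ and write

$$x=\theta_ax^a+\theta_bx^b+\theta_cx^c.$$

Affine functions on the three faces extend to an affine function on $\Omega$. This defines $r(x)$, $q(x)$ and $v(x)\in P$. For $j\le\nu$, let $\bar u_j(x)$ be the affine function equal to $u_j$ on $\Omega_a$ and $\Omega_b$, and to 0 on $\Omega_c$.

Put $E=q-r^2$. This function is concave, and it is nonnegative on the three faces by Lemmas 2.1 and 2.2. Thus, on $\Omega$,

$$E(x)\ge0,\qquad 0\le R(v(x))\le r(x)\le H. \tag{4}$$

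Finally, we adjoin the redundant coordinates $[x]_1=r(x)/H$, $\bar u_j(x)$ and $v_j(x)$, $j\le\nu$. Then $\Omega\subset[0,1]^n$, and there are $O(d)$ variables and constraints.

### 2.3 The losses

For $1\le j\le\nu$ and $\beta\in\{0,1\}$, define the offsets

$$o_0=65\theta_a-\theta_b+\kappa^2\theta_c,\qquad o_{j\beta}=64\theta_a+150\theta_c+\kappa|v_j-\beta|.$$

They are affine, since $|v_j-\beta|$ is $v_j$ or $1-v_j$. The losses are

$$f_i=E+20r+o_i. \tag{5}$$

We list $f_0$ exactly $\nu$ times and each *bit loss* $f_{j\beta}$ once. So $m=3\nu$. We take $p=\nu$ and $x_0=b_{s_0}$. Assumption Q holds with $\gamma=-H^2$.

Let $\delta(x)=\max_{j\le\nu}\min\{v_j,1-v_j\}$. This is the $\nu$-th smallest of the $2\nu$ numbers $|v_j-\beta|$. Hence

$$F=E+20r+\min\{o_0,\ 64\theta_a+150\theta_c+\kappa\delta\}. \tag{6}$$

In particular $F(x_0)\le20H-1$, and therefore

$$E(x)+o_i(x)\le20H\qquad\text{for } x\in\mathcal L,\ i\in I_\varepsilon(x). \tag{7}$$

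The intended motion has two phases. From $b_s$ to $a_s$, the concave term holds the string $s$ in place while $T(s)$ is written into $v$. Then the bit losses hold $v$ in place while $r$ decreases through $\Omega_c$, until $b_{T(s)}$ is reached. What must be excluded is stationarity at the ties between losses that occur on the way.

## 3 Stationary points

In this section we prove that every solution of (1) reveals a fixed point of $T$. Fix $x\in\mathcal L$. The symbols $\theta_k$, $x^k$ and $\delta$ refer to this point. For $y\in\Omega$ define

$$\rho=r(x)-10,\qquad z(y)=r(y)-\rho,\qquad z_s=R(s)-\rho,$$

$$\ell(y)=E(y)+z(y)^2=q(y)-2\rho\, r(y)+\rho^2,\qquad L_i=\ell+o_i.$$

The function $\ell$ is affine and nonnegative. Moreover, $z(x)=10$ and $\ell(x)=E(x)+100$. Differentiating (5) gives

$$\nabla f_i(x)^T(x-y)=L_i(x)-L_i(y).$$

So $\mu_\varepsilon(x)\le\varepsilon$ means:

$$\text{for every } y\in\Omega \text{ there is an active } i \text{ with } L_i(x)-L_i(y)\le\varepsilon. \tag{8}$$

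Since $L_i(x)-f_i(x)$ does not depend on $i$, the values $L_i(x)$ of two active indices differ by at most $2\varepsilon$. We will also use that

$$\theta_a+\theta_c\le\varepsilon\quad\Longrightarrow\quad o_0(x)\le\kappa^2\varepsilon-(1-\varepsilon)<-\tfrac12. \tag{9}$$

The following lemma shows that descent is always possible when only bit losses are active.

**Lemma 3.1.** *If $f_0$ is not active at $x$, then $\delta\le20\Gamma^{-5}$ and $\mu_\varepsilon(x)>\varepsilon$.*

*Proof.* The minimum in (6) is attained by the second term, so (7) gives $\delta\le20H/\kappa=20\Gamma^{-5}$. Let $s$ be the rounding of $(v_1(x),\dots,v_\nu(x))$. By Lemma 2.1(a), $s\in V$. By (7), every active loss has the form $f_{js_j}$. Each of them satisfies $L_i(x)\ge t-\varepsilon$, where

$$t=\ell(x)+64\theta_a+150\theta_c+\kappa\delta.$$

Suppose that (8) holds.

*Case 1: $z_s\le0$.* Then $R(s)\le\lceil\rho\rceil\le H$. By Lemma 2.2, there is $y\in\Omega_c$ with $v(y)=[s]$, $r(y)=\lceil\rho\rceil$ and $E(y)=0$. For every active $i$ we have $L_i(y)\le151$.

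On the other hand, $\theta_b|v_j(x^b)-s_j|\le|v_j(x)-s_j|\le\delta$ for $j\le\nu$. Therefore

$$\theta_bz(x^b)\le\theta_b\big(z(x^b)-z_s\big)\le H\delta.$$

Using $\ell\ge z^2$ and $z^2+64\ge16z$, we obtain

$$t\ge16\big(\theta_az(x^a)+\theta_cz(x^c)\big)+\kappa\delta=160-16\theta_bz(x^b)+\kappa\delta\ge160.$$

This contradicts (8).

*Case 2: $z_s>0$.* By (4), $R(s)\le r(x)+H\delta$, so $z_s\le10+H\delta$. Thus

$$z_s^2\le100+(20H+H^2\delta)\delta\le100+\kappa\delta.$$

Every active $i$ has $L_i(b_s)=z_s^2$. Taking $y=b_s$ in (8) and using $\ell(x)\ge100$, we get $64\theta_a+150\theta_c\le2\varepsilon$. By (9) and (6), $F(x)=f_0(x)$. This contradicts the hypothesis. $\square$

The next lemma says that an active $f_0$ confines $x$ to the vicinity of one string. Let $u^a$ and $u^b$ be the first blocks of $x^a$ and $x^b$.

**Lemma 3.2.** *If $f_0$ is active at $x$, then $\kappa^2\theta_c\le21H$ and there is $s\in V$ such that*

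$$\ell(x^a)\ge(z_s-10)^2+2\kappa\|u^a-[s]\|,\qquad \ell(x^b)\ge z_s^2+2\kappa\|u^b-[s]\|. \tag{10}$$

*The number $\sigma=\theta_a\|u^a-[s]\|+\theta_b\|u^b-[s]\|$ satisfies $\sigma+\theta_c\le1/100$. For $j\le\nu$,*

$$\begin{aligned}|\bar u_j(x)-s_j|&\le\sigma+\theta_c,\\ |v_j(x)-s_j|&\le\sigma+\theta_c+\theta_a,\\ |v_j(x)-T(s)_j|&\le\sigma+\theta_c+\theta_b.\end{aligned} \tag{11}$$

*Proof.* By (7), $E(x)+\kappa^2\theta_c\le20H+1$. Hence $\kappa^2\theta_c\le21H$ and $\ell(x)\le21H$. So there is $k\in\{a,b\}$ with $\theta_k\ge1/3$, and

$$Q(u^k)-R(u^k)^2+z(x^k)^2=\ell(x^k)\le63H.$$

Let $s$ be a rounding of the inputs of $u^k$. By Lemma 2.1, $\|u^k-[s]\|\le63\Gamma^{-6}$ and $s\in V$. Also $|z(x^k)|\le8\Gamma^4$. Therefore $|z_s|$ and $|z_s-10|$ are at most $8\Gamma^4+63\Gamma^2+10\le9\Gamma^4$. By Lemma 2.1(c),

$$\begin{aligned}\ell(x^b)-z_s^2&=Q(u^b)-R(u^b)^2+(R(u^b)-R(s))^2+2z_s(R(u^b)-R(s))\\&\ge(\Gamma\kappa-18\Gamma^4H)\|u^b-[s]\|\ \ge\ 2\kappa\|u^b-[s]\|.\end{aligned}$$

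The same computation applies to $x^a$, with $z_s-10$ in place of $z_s$. This proves (10).

It follows that $2\kappa\sigma\le\ell(x)\le21H$, which gives the bound on $\sigma+\theta_c$. The inequalities (11) follow by averaging over the three components of $x$. $\square$

We can now prove the main property of the construction.

**Theorem 3.1.** *If $x\in\mathcal L$ and $\mu_\varepsilon(x)\le\varepsilon$, then $f_0$ is active at $x$, and the rounding of $\bar u(x)$ is a fixed point of $T$ in $V$.*

*Proof.* By Lemma 3.1, $f_0$ is active. The string $s$ of Lemma 3.2 is the rounding of $\bar u(x)$. Suppose that $T(s)\ne s$, so that $a_s\in\Omega$, and put

$$\bar x=\theta_aa_s+\theta_bb_s+\theta_cx^c.$$

Each offset changes by at most $\kappa\sigma$ between $x$ and $\bar x$. So, by (10),

$$L_i(x)\ge\theta_aL_i(a_s)+\theta_bL_i(b_s)+\theta_cL_i(x^c)+\kappa\sigma\qquad\text{for all } i. \tag{12}$$

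Taking $y=\bar x$ in (8), we get $\kappa\sigma\le\varepsilon$.

Now $|z(\bar x)-10|\le H\sigma$ and $z(\bar x)=z_s-10\theta_a+\theta_c(z(x^c)-z_s)$. Hence

$$|z_s-10-10\theta_a|\le H(\sigma+\theta_c)\le1. \tag{13}$$

In particular, $9\le z_s\le21$.

*Case 1: every active bit loss $f_{j\beta}$ has $\beta=T(s)_j$.* (There may be none.) We have

$$L_0(a_s)=(z_s-10)^2+65\le186,\qquad L_0(b_s)-L_0(a_s)=20z_s-166\ge14,\qquad L_0(x^c)\ge\kappa^2.$$

So (12) gives $L_0(x)-L_0(a_s)\ge\theta_b+\theta_c$.

An active bit loss has $L_i(a_s)=L_0(a_s)-1$, and hence $L_i(x)-L_i(a_s)\ge1-2\varepsilon>\varepsilon$. Thus (8), with $y=a_s$, forces $\theta_b+\theta_c\le\varepsilon$.

By (11), $|v_j(x)-T(s)_j|\le2\varepsilon$ for all $j\le\nu$. Therefore the $\nu$ offsets $o_{jT(s)_j}(x)$ are below $64.1$, whereas $o_0(x)>64.9$. Then $F(x)<f_0(x)-\varepsilon$, which is impossible because $f_0$ is active.

*Case 2: some active $f_{j\beta}$ has $\beta\ne T(s)_j$.* By (7), active indices have $L_i(x)\le21H$. For bit losses, $L_i\ge0$ on $\Omega$. Since $L_{j\beta}(a_s)\ge\kappa$, inequality (12) gives $\theta_a\le21H/\kappa<1/10$. So $\theta_b\ge1/2$ and, by (13), $z_s^2\le144$.

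An active bit loss $f_{j'\beta'}$ must now have $\beta'=s_{j'}$, since otherwise (12) would give $L_{j'\beta'}(x)\ge\kappa/2>21H$. Hence $L_i(b_s)=z_s^2$ for all active bit losses, while $L_0(b_s)=z_s^2-1$. By (12),

$$L_{j\beta}(x)-z_s^2\ge\theta_a(\kappa-144)+\theta_c(150-144)\ge6(\theta_a+\theta_c).$$

So $L_i(x)-L_i(b_s)\ge6(\theta_a+\theta_c)-2\varepsilon$ for every active $i$, and (8) forces $\theta_a+\theta_c\le\varepsilon$. By (9), $o_0(x)<-1/2$, whereas $o_{j\beta}(x)\ge0$. The two losses cannot both be active, a contradiction. $\square$

## 4 Lower bounds

Dividing all losses and $\varepsilon$ by the same positive number does not change the solutions of (1). We use this to normalize the construction. The first consequence of Theorem 3.1 applies to all algorithms.

**Theorem 4.1.** *Under Assumption Q with $\gamma=-1$, the descent problem is PLS-complete. It remains so if $\varepsilon$ is required to be positive and $p/m$ is any fixed rational number in $(0,1)$.*

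*Proof.* The instance of Section 2 is computable in polynomial time, and division by $H^2$ gives $\gamma=-1$. Hardness follows from Theorem 3.1.

To prescribe $p/m$, add losses of the form (5) with constant offsets $-2$ and $2\kappa^2$, and increase $p$ by the number of the former. They are never active and do not change $F$. For a fixed ratio, $O(\nu)$ of them suffice.

We now prove membership in PLS. For a set $S$ of $p$ indices, let

$$\Pi_S=\{(y,t): y\in\Omega,\ A_i(y)\le t\ \ \forall i\in S\}.$$

There is a polynomial bound on the encoding lengths of $x_0$ and of the vertices of all the $\Pi_S$. Take as feasible solutions the rational points of $\mathcal L$ within this bound, with cost $F$. The costs have polynomial length, so scaling and rounding turns them into integers in the same order.

Given a feasible solution $x$, let $S$ index $p$ smallest losses at $x$. Compute a vertex $(y,t)$ of $\Pi_S$ that minimizes $t-2[x]_1[y]_1+[x]_1^2$. The optimal value lies between $F(y)$ and $F(x)$. If it is below $F(x)$, declare $y$ a better neighbor of $x$. Otherwise $x$ minimizes on $\Omega$ the maximum of the linearizations at $x$ of the $f_i$, $i\in S$. In that case $\mu_0(x)=0$, and (1) holds. $\square$

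The second consequence needs no complexity hypothesis. Call a step between two points of $\mathcal L$ *short* if its norm is at most $1/3$, and *contained* if the segment joining them lies in $\mathcal L$.

**Theorem 4.2.** *For every $\nu\ge1$ there is an instance satisfying Assumption Q with the following properties.*

*(a) It has $\gamma<0$, $m=3\nu$, $p=\nu$, and $O(\nu)$ variables and constraints. Moreover $\Omega\subset[0,1]^n$, and on $\Omega$ the gradients are bounded by 1 and 1-Lipschitz.*

*(b) There is $\varepsilon_\nu=2^{-O(\nu)}$ such that the following holds for $0\le\varepsilon\le\varepsilon_\nu$. Let $x_0,\dots,x_N\in\mathcal L$ with $\mu_\varepsilon(x_N)\le\varepsilon$. If all steps are short, then $N\ge2^\nu-1$. If each step is short or contained, then $N\ge(2^\nu-1)/(2\nu+1)$.*

*Proof.* Read strings as integers. Take $V=\{0,1\}^\nu$, $T(s)=\max\{s-1,0\}$ and $s_0=2^\nu-1$. A circuit with $O(\nu)$ gates computes $T$, so $d=O(\nu)$. Dividing the losses by $\kappa^3$ gives (a), and we set $\varepsilon_\nu=\kappa^{-6}$. By the monotonicity of $\mu_\varepsilon$, it suffices to treat $\varepsilon=\varepsilon_\nu$.

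Give each $x\in\mathcal L$ a label: the rounding of $\bar u(x)$ if $f_0$ is active, and the rounding of $(v_j(x))_{j\le\nu}$ otherwise. By Lemmas 3.1 and 3.2, the rounding error is at most $1/100$. The label of $x_0$ is $2^\nu-1$. By Theorem 3.1, the label of $x_N$ is 0.

Let $x,x'\in\mathcal L$ have labels $s,s'$, with $\|x-x'\|\le1/3$. If both labels come from the same rule, they are equal. Otherwise, say $f_0$ is active at $x$ only. By (11), $(v_j(x))_{j\le\nu}$ is within $1/2+1/100$ of $s$ or of $T(s)$. It is also within $1/3+1/100$ of $s'$. So $s'\in\{s,T(s)\}$. Hence a short step changes the label by at most 1.

Along a contained segment, each $\bar u_j$ and each $v_j$ is monotone. So each rule produces at most $\nu+1$ labels on it. Dividing the segment into short steps shows that every integer between the two end labels occurs. The end labels therefore differ by at most $2\nu+1$. $\square$

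**Remarks**

- Algorithm 2.1 of [3] decreases $F$ and takes steps of norm at most a parameter $\Delta$. For $\Delta\le1/3$ it needs at least $2^\nu-1$ iterations on this instance, however its matrices $B_{k,j}$ and steplengths are chosen. Any other fixed $\Delta$ is covered by dilating $\Omega$.
- Contained steps may have any length. They are produced by every method that minimizes a convex majorant of $F$ touching $F$ at the current point.

## 5 Tractable cases

In this section we show that the hardness disappears when either ingredient of the construction is removed.

### 5.1 Convex losses

**Assumption C.** *The losses are convex on $\Omega$.*

For an index set $K$, let $\varphi_K=\max_{i\in K}f_i$ and $\operatorname{val}(K)=\min_\Omega\varphi_K$. Both are $-\infty$ if $K=\emptyset$. We need two elementary facts.

**Lemma 5.1.** *Let Assumption C hold.*

*(a) If $y$ minimizes $\varphi_K$ on $\Omega$ and $F(y)=\operatorname{val}(K)$, then $\mu_0(y)=0$.*

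*(b) Let $x\in\Omega$. If $\varphi_K(x)\le t$, $\operatorname{val}(K)<t$ and $\varphi_{K'}(x)<t$, then $\operatorname{val}(K\cup K')<t$.*

*Proof.* (a) A feasible descent direction for all the losses of $I_0(y)$ would decrease $\varphi_K$.

(b) This is clear if $K=\emptyset$. Otherwise, move slightly from $x$ towards a minimizer of $\varphi_K$. Convexity makes $\varphi_K$ smaller than $t$, and continuity keeps $\varphi_{K'}$ below $t$. $\square$

The algorithm below keeps a good point $x$, and a set $K$ whose minimax value underestimates $F$ at a minimizer $y_K$. Every iteration but the last either enlarges $K$ or replaces $x$.

**Algorithm 5.1.** Set $x\leftarrow x_0$ and $K\leftarrow\emptyset$.

**Step 1.** Choose $j\notin K$ with $f_j(x)\le F(x)$. Compute a minimizer $y$ of $\varphi_{K\cup\{j\}}$ on $\Omega$, and let $\omega$ be its value.

**Step 2.**

- If $F(y)=\omega$, return $y$.
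- If $F(y)>\omega$, set $K\leftarrow K\cup\{j\}$ and $y_K\leftarrow y$, and go to Step 1.
- If $F(y)<\omega$ and $\omega>\operatorname{val}(K)$, set $x\leftarrow y$ and go to Step 1.
- If $F(y)<\omega$ and $\omega=\operatorname{val}(K)$, return a point of the segment $[y,y_K]$ at which $F=\omega$.

**Theorem 5.1.** *Under Assumption C, Algorithm 5.1 solves at most $p(m-p+1)$ subproblems and returns $x_*\in\mathcal L$ with $\mu_0(x_*)=0$. Under Assumption Q with $\gamma\ge0$, it runs in polynomial time.*

*Proof.* If $K\ne\emptyset$, then $F(y_K)>\varphi_K(y_K)$. So $|K|\le p-1$ throughout, and an index $j$ is always available.

In the last branch of Step 2, the whole segment minimizes $\varphi_K$, and $F-\omega$ changes sign on it. Hence the required point exists. By Lemma 5.1(a), any returned point has $\mu_0=0$.

Until $x$ is first replaced, all chosen indices satisfy $f_i(x_0)\le F(x_0)$, so $\omega\le F(x_0)$. Afterwards, let $t$ be the value of $\omega$ at the latest replacement. We claim that

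$$F(x)<t,\qquad\varphi_K(x)\le t,\qquad\operatorname{val}(K)<t. \tag{14}$$

This holds just after a replacement. By Lemma 5.1(b), it implies

$$\operatorname{val}(K\cup\{i\})<t\qquad\text{whenever } f_i(x)\le F(x). \tag{15}$$

So (14) is preserved when $K$ is enlarged, and $t$ decreases strictly at each replacement. In particular $\omega\le F(x_0)$ always, and the returned point lies in $\mathcal L$.

Suppose that $k\ge1$ replacements occur while $K$ is unchanged, with indices $j_1,\dots,j_k$. The values $\operatorname{val}(K\cup\{j_l\})$ decrease strictly down to the current $t$, so these indices are distinct. By (15), none of them is among the $p$ or more indices with $f_i(x)\le F(x)$. Thus $k\le m-p$. Each of the at most $p$ sets $K$ therefore accounts for at most $m-p+1$ subproblems.

Under Assumption Q with $\gamma\ge0$, each subproblem is a convex quadratic program built from the original data. Such programs can be solved exactly in polynomial time [10]. In the last branch, $F-\varphi_K$ is piecewise affine on the segment, with at most $m^2$ pieces, so a zero is also found exactly. $\square$

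The steps of Algorithm 5.1 need not be contained. However, the exponential bound of Theorem 4.2 for contained steps also fails under convexity. To see this, we adapt the argument of Kalai and Kleitman [9], in the monotone form of Kalai [8].

**Theorem 5.2.** *Under Assumption C, a point with $\mu_0=0$ can be reached from $x_0$ in at most $(2m)^{1+\log_2m}$ contained steps.*

*Proof.* For each set $S$ of $p$ indices, fix a minimizer $y_S$ of $\varphi_S$. Draw an arc $S\to S'$ if $\varphi_{S'}(y_S)\le\operatorname{val}(S)$ and $\operatorname{val}(S')<\operatorname{val}(S)$. Then $F\le\varphi_{S'}\le\operatorname{val}(S)$ on $[y_S,y_{S'}]$. For $J\supset S$, call $S$ *$J$-terminal* if fewer than $p$ indices $i\in J$ satisfy $f_i(y_S)<\operatorname{val}(S)$.

Given $K\subset S\subset J$, the goal is to reach from $S$, through sets lying between $K$ and $J$, a set that is $J$-terminal or has value $\operatorname{val}(K)$. Call $i\in J\setminus K$ *live* if $\operatorname{val}(K\cup\{i\})<\operatorname{val}(S)$. Let $N(k)$ be the largest number of arcs needed when at most $k$ indices are live.

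If $S$ does not meet the goal, then $|K|<p$ and at least $p$ indices of $J$ satisfy $f_i(y_S)<\operatorname{val}(S)$. By Lemma 5.1(b), each such index outside $K$ is live, and belongs to a successor of $S$ lying between $K$ and $J$. In particular $N(0)=0$.

Suppose $k\ge1$ indices are live. Let $U$ consist of $\lfloor k/2\rfloor$ of them with the largest values $\operatorname{val}(K\cup\{i\})$. We proceed in three stages, stopping as soon as the goal is met.

1. We reach a set that contains a live index $j\notin U$. If $S$ contains none, solve the problem $(K,S,S\cup U)$, using at most $N(\lfloor k/2\rfloor)$ arcs. The set reached is $(S\cup U)$-terminal but not $J$-terminal, so one more arc brings in such an index.
2. Replace $K$ by $K\cup\{j\}$. Within $N(k-1)$ arcs we reach a set of value $\operatorname{val}(K\cup\{j\})$.
3. Return to $K$. The indices of $U\cup\{j\}$ are no longer live, so $N(\lfloor k/2\rfloor)$ further arcs suffice.

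Thus $N(k)\le N(k-1)+2N(\lfloor k/2\rfloor)+1$. Summing gives $N(k)+1\le2k\,(N(\lfloor k/2\rfloor)+1)$, and so $N(m)+1\le(2m)^{1+\log_2m}$.

Finally, let $S$ index $p$ smallest losses at $x_0$, and take $K=\emptyset$ and $J=\{1,\dots,m\}$. The step from $x_0$ to $y_S$ is contained. A $J$-terminal set $S'$ has $F(y_{S'})=\operatorname{val}(S')$, so Lemma 5.1(a) applies. $\square$

### 5.2 Extreme values of $p$

The last result says that the concave term alone causes no hardness. In particular, it covers the minimax problem.

**Theorem 5.3.** *Under Assumption Q with $\gamma<0$ and $\varepsilon>0$, the descent problem can be solved in time $\binom mp$ times a polynomial in the input length.*

*Proof.* Scale so that $\gamma=-1$, and compute $M\ge1$ with $|[x]_1|\le M$ on $\Omega$. Define

$$G(t)=\min_{x\in\Omega}\{F(x)+([x]_1-t)^2\}.$$

The function being minimized is an order-value function of affine losses. So $G(t)$ is computed by $\binom mp$ linear programs.

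Let $t_0=[x_0]_1$. Then $G(t_0)\le F(x_0)$, and $G(t)\ge G(t_0)$ for $|t|\ge3M$. Work on the grid $t_0+\eta\mathbb Z$, where $\eta=\varepsilon/(2M)$. Maintain three grid points of which the middle one, initially $t_0$, has the least value, and repeatedly bisect the longer gap. After $O(\log(2+M/\eta))$ evaluations we obtain $t$ with $G(t)\le G(t_0)$ and $G(t)\le G(t\pm\eta)$.

Let $x$ attain $G(t)$. Then $F(x)\le F(x_0)$. Using $x$ to bound $G(t\pm\eta)$ from above gives $|[x]_1-t|\le\eta/2$.

The point $x$ is a minimizer for the affine losses $f_i+([\,\cdot\,]_1-t)^2$, hence it is 0-stationary for them. These losses have the same set $I_0(x)$ as the $f_i$. Their gradients differ from the $\nabla f_i(x)$ only in the first component, and by at most $\eta$. Therefore $\mu_\varepsilon(x)\le\mu_0(x)\le2M\eta=\varepsilon$. $\square$

## 6 Conclusions

For the VaR of affine losses plus $\gamma[x]_1^2$ on a polytope, the sign of $\gamma$ decides the complexity of the descent problem: it is polynomial for $\gamma\ge0$ and PLS-complete for $\gamma<0$. So the global convergence guarantee of [3] can be replaced by finite termination, with a polynomial number of subproblems, when the losses are convex. With one concave direction, no method attains it in time polynomial in the size of the data and $\log(1/\varepsilon)$, unless all PLS problems are polynomial. With short steps, no choice of quasi-Newton matrices attains it.

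Several questions remain open. Our lower bounds use the requirement $F(x)\le F(x_0)$, and we do not know the complexity of finding an arbitrary $\varepsilon$-stationary point under Assumption Q with $\gamma<0$. They also use a general polytope, so boxes and simplices are not covered. Finally, we do not know whether the bound of Theorem 5.2 can be made polynomial.

## References

[1] G. Q. Álvarez and E. G. Birgin. A first-order regularized approach to the order-value optimization problem. *Optimization Methods and Software* (2025).

[2] R. Andreani, C. Dunder and J. M. Martínez. Order-Value Optimization: formulation and solution by means of a primal Cauchy method. *Mathematical Methods of Operations Research* 58, pp. 387-399 (2003).

[3] R. Andreani, J. M. Martínez, M. Salvatierra and F. Yano. Quasi-Newton methods for Order-Value Optimization and Value-at-Risk calculations. University of Campinas, July 2005.

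[4] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, pp. 3-44 (1998).

[5] S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European Journal of Operational Research* 176, pp. 423-434 (2007).

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC 2024; arXiv:2311.13738.

[7] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences* 37, pp. 79-100 (1988).

[8] G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete and Computational Geometry* 8, pp. 363-372 (1992).

[9] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society* 26, pp. 315-316 (1992).

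[10] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady* 20, pp. 1108-1111 (1979).

[11] J. Matoušek. On geometric optimization with few violated constraints. *Discrete and Computational Geometry* 14, pp. 365-384 (1995).

[12] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9, pp. 113-119 (1996).

[13] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10, pp. 147-175 (1976).

[14] J.-S. Pang and S. Leyffer. On the global minimization of the Value-at-Risk. arXiv:math/0401063 (2004).

[15] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, pp. 15-22 (1991).

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, pp. 103-114 (2017).

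[17] The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880 (2026).
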